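# Eventual Feasibility of the Square-Root Full-Newton Step Method for Weighted Quadratic Programming with a Fixed Barrier Update

Claude

*Autonomous unpublished manuscript*

**Abstract:** Full-Newton step methods are analyzed with an update parameter $\theta$ that shrinks with the dimension, but are often run with a constant $\theta$. For the square-root method, call $\theta$ *safe* if, on every strictly feasible convex quadratic program, all full steps stay strictly feasible whenever the run starts close enough to the weighted path and far enough along it. We prove that almost every $\theta<3/4$ is safe exactly when the critical orbit of $\rho\mapsto\sqrt{\rho(2-\rho)/(1-\theta)}$ converges to an attracting cycle. Neither uniqueness nor strict complementarity is assumed. Every $\theta\le0.725$ is safe and no $\theta\ge3/4$ is, but there is no threshold in between. Below $0.7445\ldots$, the safe values contain an open dense set, while the unsafe values have positive measure. In the attracting case, a safeguarded method reaches duality gap $\varepsilon$ in at most $\log(1/\varepsilon)/|\log(1-\theta)|+C$ full steps. The non-explicit constant $C$ depends only on $\theta$, the dimension and the weights.

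**Keywords:** quadratic programming; interior-point methods; full-Newton step; weighted path; unimodal maps

## 1. Introduction

Full-Newton step interior-point methods (IPMs) for linear optimization (LO) were developed by Roos et al. [1]. They multiply the barrier parameter by a fixed factor $1-\theta$ and never compute a step length. Darvay [2,3] obtained a new direction by taking square roots in the centering equation, an instance of his algebraic equivalent transformation (AET). Achache [4] carried this direction over to convex quadratic programming (CQP). Boudjellal and Benterki [5] used a variable weight vector for CQP, and Rao, Su and Kheirfam [6] combined such weights with the square-root direction.

These analyses require $\theta=O(1/\sqrt n)$. In [6], the theoretical value is at most $1/(4+4\sqrt n)$, whereas the experiments use $\theta=0.2$. This raises a question. *Which constants $\theta$ eventually work on every problem, whatever its dimension, weights and degeneracy?*

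The closest earlier work concerns affine scaling. Tsuchiya and Muramatsu [7] proved convergence for step ratios up to $2/3$, and Hall and Vanderbei [8] showed that this value is sharp for the dual estimates. Castillo and Barnes [9] found chaotic behavior for longer steps. Bruin et al. [10] studied period doubling in a simplified map for primal-dual affine scaling and compared it numerically with the algorithm. To our knowledge, no comparable analysis exists for a full-Newton step method.

We answer the question for the method of [6], up to a null set of values of $\theta$. The safe values are the periodic windows of one interval map. In a window, the coordinates follow a common orbit, and a telescoping identity shows that degeneracy cannot destabilize it. At a chaotic value, the coordinates drift apart, and an LO problem with three variables turns this drift into infeasibility. Thus an unsafe $\theta$ can become safe when it is increased.

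We also obtain an iteration bound in which the coefficient of $\log(1/\varepsilon)$ is independent of the dimension and the weights. It uses the idea that a central path consists of long straight parts and a bounded curved part, known for LO from [11,12]. The bound concerns the full-step method; other IPMs can converge superlinearly, even without strict complementarity [13].

Section 2 describes the weighted path, and Section 3 presents the direction and the algorithm. Section 4 proves stability and failure. Section 5 determines the safe parameters, and Section 6 gives the iteration bound. Examples and conclusions follow in Sections 7 and 8.

## 2. CQP and Its Weighted Path

Consider the problem

$$\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A$ has full row rank. We suppress the multiplier $y$ and write

$$\mathcal F^0=\{(x,s)>0:\ Ax=b,\ A^Ty+s-Qx=c\text{ for some }y\}.$$

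Operations on vectors are componentwise, and $e$ is the all-one vector. Given $(x^0,s^0)\in\mathcal F^0$, the set $\mathcal F^0$ is the positive part of $(x^0,s^0)+\mathcal L$, where

$$\mathcal L=\{(u,v):\ Au=0,\ v-Qu\in\operatorname{range}A^T\}.$$

The space $\mathcal L$ has dimension $n$, and the form $((u,v),(u',v'))\mapsto u^Tv'$ is symmetric positive semidefinite on it. In particular, $\mathcal L$ is *monotone*: $u^Tv\ge0$. Conversely, every subspace with these properties comes from a CQP. Take $\ker A$ to be its first projection and $Q$ to represent the induced form.

Put $cc=x^0s^0$ and choose $w^0\ge0$; the choice in [6] is $w^0\ge cc$. That algorithm reduces the weight vector and the barrier parameter by the same factor. If the initial barrier parameter is normalized to $1$, its targets lie on the curve

$$w(t)=t\big(cc+(1-t)w^0\big),\qquad 0<t\le1.$$

For each $t$ there is a unique center $(x(t),s(t))\in\mathcal F^0$ with $x(t)s(t)=w(t)$. We set

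$$\bar w=cc+w^0,\qquad \langle u,v\rangle_*=\frac{\sum_i\bar w_iu_iv_i}{\min\bar w}.$$

Then $w(t)/t\to\bar w$ as $t\to0$. The associated norm satisfies $\|u\|_\infty\le\|u\|_*$ and $\|uv\|_*\le\|u\|_\infty\|v\|_*$.

Let $(x^*,s^*)$ be an optimal pair with maximal supports $B=\operatorname{supp}x^*$ and $N=\operatorname{supp}s^*$. Let $J$ contain the remaining indices. The following orders are well known (see [14]); we include a proof for the curve $w(t)$.

**Lemma 1.** *As $t\to0$, the following vectors have finite positive limits:*

$$(x_B(t),s_N(t)),\qquad (x_J(t),s_J(t))/\sqrt t,\qquad (x_N(t),s_B(t))/t.$$

**Proof.** Monotonicity gives $x^Ts^0+s^Tx^0\le x^Ts+(x^0)^Ts^0$, so the centers are bounded. Every feasible pair satisfies

$$x^Ts=x^Ts^*+s^Tx^*+(x-x^*)^TQ(x-x^*).$$

Hence, on the path, $x_N,s_B=O(t)$ and $Q(x-x^*)=O(\sqrt t)$.

By the same identity, feasible pairs with $x_N=0$, $s_B=0$ and $Qx=Qx^*$ are optimal, and so have $x_J=s_J=0$. Hoffman's error bound for this polyhedron gives $x_J(t),s_J(t)=O(\sqrt t)$. The equation $x(t)s(t)=w(t)$ supplies matching lower bounds. Finally, bounded semialgebraic functions of $t$ have limits [15]. □

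## 3. Search Direction and Algorithm

At $(x,s)\in\mathcal F^0$, the square-root direction toward a target $w>0$ is defined by

$$(\Delta x,\Delta s)\in\mathcal L,\qquad s\Delta x+x\Delta s=2\sqrt{xs}\,(\sqrt w-\sqrt{xs}).$$

With $d=\sqrt{x/s}$, the full step $(x^+,s^+)=(x+\Delta x,s+\Delta s)$ is therefore characterized by

$$(x^+,s^+)\in(x^0,s^0)+\mathcal L,\qquad x^+/d+ds^+=2\sqrt w. \tag{1}$$

It depends on the current point only through $d$. The same linear system occurs in Permenter's log-domain method [16]. We write $d(t)=\sqrt{x(t)/s(t)}$ and use the proximity measure

$$\delta(x,s;w)=\frac{\|\sqrt w-\sqrt{xs}\|}{\sqrt{\min w}}.$$

Parts (i) and (ii) of the next lemma are standard [3,6].

**Lemma 2.** *Let $\delta=\delta(x,s;w)$.*

(i) *We have $x^+s^+\le w$.*

(ii) *If $\delta<1$, then $(x^+,s^+)>0$ and $\delta(x^+,s^+;w)\le\delta^2$.*

(iii) *If $w=w(t)$, $t\le1/2$ and $\delta\le1/2$, then $\|\log(d/d(t))\|_*\le2\delta$.*

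**Proof.** Put $a=(\Delta x/d-d\Delta s)/2$. Then $x^+/d=\sqrt w+a$ and $ds^+=\sqrt w-a$, which gives (i). Monotonicity gives $\|a\|\le\delta\sqrt{\min w}$. Together with $\sqrt w-\sqrt{w-a^2}\le a^2/\sqrt w$, this proves (ii).

For (iii), put $\pi=\sqrt{xs/w}\ge e/2$ and $h=\log(d/d(t))$. We have

$$0\le(x-x(t))^T(s-s(t))=\sum_iw_i\big[(\pi_i-1)^2-2\pi_i(\cosh h_i-1)\big].$$

Thus $\sum_iw_ih_i^2\le2\delta^2\min w$. Now use $t\bar w/2\le w\le t\bar w$. □

Throughout, $\lambda=1/(1-\theta)$. The *run from $(x,s,t)$* takes one full step toward each target $w(t_k)$, where $t_k=t\lambda^{-k}$ and $k=1,2,\ldots$ The method of [6] is the run from $(x^0,s^0,1)$.

**Definition 1.** A value $\theta\in(0,1)$ is *safe* if the following holds for every CQP, every $(x^0,s^0)\in\mathcal F^0$ and every $w^0\ge0$. There are $\eta,\bar t>0$ such that the run from $(x,s,t)$ stays in $\mathcal F^0$ whenever $(x,s)\in\mathcal F^0$, $t\le\bar t$ and $\delta(x,s;w(t))\le\eta$.

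Such a run has duality gap at most $t_ke^T\bar w$ after $k$ steps, by Lemma 2(i). Since $\bar t$ is not known in advance, we also consider a safeguarded method. Its recovery phase is ordinary target-following [1].

> **Algorithm: Safeguarded full-Newton step IPM**
>
> **Input:** $(x^0,s^0)\in\mathcal F^0$, $w^0\ge0$, $\varepsilon>0$, $0<\theta<3/4$, $0<\eta\le1/4$.
>
> Set $(x,s)=(x^0,s^0)$, $t=1$ and $\kappa=\frac12\sqrt\lambda\,(2-\sqrt\lambda)$.
>
> **While** $x^Ts>\varepsilon$:
>
> 1. Set $t=(1-\theta)t$ and compute the full step toward $w(t)$.
> 2. If $(x^+,s^+)>0$ and $x^+s^+\ge\kappa w(t)$, accept it.
> 3. Otherwise discard it and *recover*. Divide the segment from $\sqrt{xs}$ to $\sqrt{w(t)}$ into
> $$M=\Big\lceil5\|\sqrt{w(t)}-\sqrt{xs}\|\Big/\min_i\min\{\sqrt{x_is_i},\sqrt{w_i(t)}\}\Big\rceil$$
> equal parts. Take a full step toward the square of the endpoint of each part in turn. Then take full steps toward $w(t)$ until $\delta(x,s;w(t))\le\eta$.

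## 4. Analysis of the Algorithm

We work in coordinates relative to the target center. Define

$$\mathcal L(t)=\{(u/x(t),v/s(t)):(u,v)\in\mathcal L\},\qquad g(t)=\frac{d(t)}{d(t/\lambda)},\qquad \Pi(t)=(\mathcal L(t),g(t)).$$

Distances between such pairs are measured by identifying a subspace with its orthogonal projector. Put $r=d/d(t)$, $\xi=x^+/x(t)$ and $\sigma=s^+/s(t)$. By (1), a step toward $w(t)$ followed by the update of $t$ becomes

$$(\xi,\sigma)\in(e,e)+\mathcal L(t),\qquad \xi/r+r\sigma=2e,\qquad r^+=g(t)\sqrt{\xi/\sigma}. \tag{2}$$

These equations keep their form if we exchange $\xi_i$ with $\sigma_i$ and invert $r_i$ and $g_i$.

A *model* is a pair $(\mathcal L_0,g_0)$ with the following description. For some partition $(B,N,J)$, after the exchange at all $i\in B$ and with $I=B\cup N$,

$$\mathcal L_0=\{(u,v):u_I\in V,\ v_I\in V^\perp,\ (u_J,v_J)\in\mathcal L_J\},\qquad g_0=(\sqrt\lambda\,e_I,e_J).$$

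Here $V$ is a subspace containing $e_I$, and $\mathcal L_J$ is monotone of dimension $|J|$. Orthogonality and monotonicity refer to $\langle\cdot,\cdot\rangle_*$. For fixed $\theta$ and $\bar w$, the models form a compact semialgebraic set.

On a monotone subspace,

$$\|u/r\|_*^2+\|rv\|_*^2\le\|u/r+rv\|_*^2. \tag{3}$$

Hence the linear system in (2) is nonsingular at every model, and its solution depends smoothly on the data nearby.

**Lemma 3.** *As $t\to0$, $\Pi(t)$ converges to a model at a rate $O(t^\tau)$ for some $\tau>0$.*

**Proof.** Lemma 1 gives $g(t)\to g_0$. Call the three groups of coordinates in that lemma large, middle and small. Choose a basis of $\mathcal L$ adapted to the flag

$$\{\text{middle and small parts vanish}\}\subset\{\text{small part vanishes}\}\subset\mathcal L.$$

Divide the basis vectors by $(x(t),s(t))$, and multiply those of the three levels by $1$, $\sqrt t$ and $t$, respectively. They converge to independent vectors supported on the large, middle and small coordinates. Thus $\mathcal L(t)$ converges to a direct sum $V'\oplus\mathcal L_J\oplus V$ of spaces on these groups.

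The limit is monotone, since $w(t)/t\to\bar w$. Changing the sign of the component in $V$ shows that $V'\perp V$. Also $\dim\mathcal L_J\le|J|$ by (3). The dimensions add up to $n$, so $V'=V^\perp$ and $\dim\mathcal L_J=|J|$.

The vector $(e-x^*/x(t),e-s^*/s(t))\in\mathcal L(t)$ converges and has small part $e_I$. Hence $e_I\in V$. The rate follows because the distance to the limit is semialgebraic in $t$ [15]. □

For $\theta<3/4$, that is, $1<\lambda<4$, define

$$f(\rho)=\sqrt{\lambda\rho(2-\rho)},\qquad \Omega=[2-\sqrt\lambda,\sqrt\lambda],\qquad \rho_k=f^k(1).$$

Superscripts on $f$ denote iteration. The map $f$ is analytic near $\Omega$ and sends $\Omega$ into itself. Its only critical point is $1$, which is nondegenerate. On $\Omega$ we have $\rho(2-\rho)\ge2\kappa$. A cycle is attracting, neutral or repelling if its multiplier has modulus less than, equal to or greater than $1$.

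**Definition 2.** A value $\theta<3/4$ is *regular* if $(\rho_k)$ converges to an attracting cycle. It is *chaotic* if there is a repelling cycle such that points arbitrarily close to $1$ land on it without visiting $1$.

The next lemma is the key computation. Write $\bar r(\rho)=(\rho e_I,e_J)$. Let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$, extended by zero on $J$.

**Lemma 4.** *In a model, let $r=\bar r(\rho)\exp(h)$, with $\rho\in\Omega$ and $\|h\|_*$ sufficiently small. Then*

$$(\xi,\sigma)=(\bar r(2e-\bar r),e)+O(\|h\|_*)$$

*is positive, and $r^+=\bar r(f(\rho))\exp(h^+)$, where*

$$h^+=\alpha(\rho)Ph+\beta(\rho)P^\perp h+O(\|h\|_*^2),\qquad \alpha(\rho)=\frac{1-\rho}{2-\rho},\quad \beta(\rho)=\frac{\rho-1}{\rho}.$$

*The errors are measured in $\|\cdot\|_*$, and all constants depend only on $\theta$. Moreover,*

$$\prod_{j<k}\alpha(f^j(\rho))=\frac{\rho\,(f^k)'(\rho)}{f^k(\rho)},\qquad \prod_{j<k}\beta(f^j(\rho))=\Big(-\frac1\lambda\Big)^k\frac{f^k(\rho)\,(f^k)'(\rho)}{\rho}. \tag{4}$$

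**Proof.** Put $\bar\xi=\bar r(2e-\bar r)$. Since $e_I\in V$, the pair $(\bar\xi,e)$ belongs to $(e,e)+\mathcal L_0$. Therefore $(u,v)=(\xi-\bar\xi,\sigma-e)\in\mathcal L_0$, and

$$u/r+rv=2e-(2e-\bar r)\exp(-h)-\bar r\exp(h)=2(e-\bar r)h+O(\|h\|_*^2).$$

By (3), $u,v=O(\|h\|_*)$. We may thus replace $r$ by $\bar r$ on the left.

On $J$ the linear term on the right vanishes, so (3) for $\mathcal L_J$ gives $u_J,v_J=O(\|h\|_*^2)$. Projecting the equation on $I$ onto $V$ and $V^\perp$, we obtain

$$u=2\rho(1-\rho)Ph+O(\|h\|_*^2),\qquad v=\frac{2(1-\rho)}\rho P^\perp h+O(\|h\|_*^2).$$

Now substitute into $h^+=\frac12\log(e+u/\bar\xi)-\frac12\log(e+v)$.

Finally, $\alpha(\rho)=\rho f'(\rho)/f(\rho)$ and $\beta(\rho)=-f(\rho)f'(\rho)/(\lambda\rho)$. Both products telescope, which gives (4). □

Consequently, contraction along the scalar orbit forces contraction in every direction.

**Lemma 5.** *Let $\theta$ be regular. There are an integer $\ell\ge1$ and $\eta\in(0,1/4]$, depending only on $\theta$, and $\gamma>0$, depending only on $\theta$ and $\bar w$, with the following property.*

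*Call $t$ flat if $\Pi(t),\Pi(t/\lambda),\ldots,\Pi(t/\lambda^\ell)$ are all at distance less than $\gamma$ from a single model. Suppose that $t\le1/2$, $\delta(x,s;w(t))\le\eta$, and $t,t_1,\ldots,t_k$ are flat. Then, for $1\le j\le k$, the $j$th iterate of the run from $(x,s,t)$ is strictly feasible and satisfies $xs\ge\kappa w(t_j)$.*

**Proof.** Let $\Omega_0$ be the closure of $\{\rho_k\}$. Regularity implies that $(f^\ell)'\to0$ uniformly on $\Omega_0$. Choose $\ell$ so that both products in (4), with $k=\ell$, have modulus at most $1/4$ on $\Omega_0$.

By Lemma 4, there is $\eta_1\in(0,1]$, depending only on $\theta$, such that the following holds in every model. If $\rho\in\Omega_0$ and $\|h\|_*\le\eta_1$, then the next $\ell$ steps are positive, satisfy $\xi\sigma>\kappa e$, and end with $\|h\|_*\le\eta_1/2$.

The models, $\Omega_0$ and this ball are compact. Hence, for small $\gamma$, the same holds with final bound $\eta_1$ when the data of each step are within $\gamma$ of the model. Decrease $\gamma$ so that two further conditions hold:

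- two models within $\gamma$ of one pair have the same $g_0$, and so the same partition;
- $\|\log(g/g_0)\|_*\le\eta_1/2$ for every pair within $\gamma$ of a model.

Put $\eta=\eta_1/4$. The first step of the run has $r=g(t)d/d(t)$, and $g_0=\bar r(\rho_1)$. By Lemma 2(iii), $r=\bar r(\rho_1)\exp(h)$ with $\|h\|_*\le\eta_1$.

Apply the block estimate at $t_1,t_{1+\ell},t_{1+2\ell},\ldots$ Consecutive models are close to a common pair, so the partition and the reference vectors $\bar r(\rho_j)$ do not change. Induction completes the proof. □

Neutral cycles can be handled by using the rate in Lemma 3.

**Lemma 6.** *If $(\rho_k)$ converges to a neutral cycle without landing on it, then $\theta$ is safe.*

**Proof.** For $k\ge1$, the numbers $|\alpha(\rho_k)|$ are bounded away from zero. Put $a_k=\prod_{1\le j<k}|\alpha(\rho_j)|$.

In a coordinate $z$ centered at a point of the cycle, the second return map is $z-c_0z^{\nu+1}+\cdots$, with $c_0\ne0$ and $\nu\ge1$. Along the converging orbit, $c_0z_j^\nu\sim1/(\nu j)$. The derivative at $z_j$ is therefore $1-(1+1/\nu+o(1))/j$, and so $a_k=k^{-1-1/\nu+o(1)}$.

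Use the limit model of Lemma 3 and the uniformly equivalent norms

$$|h|_k=\max\{\|Ph\|_*,\ \rho_k^{-2}\|P^\perp h\|_*,\ \|h_J\|_*\}.$$

By (4), the linear part of step $k$ has norm at most $|\alpha(\rho_k)|$. As long as the deviation $h_k$ is small, the numbers $y_k=|h_k|_k/a_k$ satisfy

$$y_{k+1}\le y_k+Ca_ky_k^2+Ct^\tau\lambda^{-k\tau}/a_{k+1}.$$

Both $\sum a_k$ and $\sum\lambda^{-k\tau}/a_{k+1}$ converge. Fix a small $y>0$ with $Cy\sum a_k\le1/3$. For small $t$ and $\eta$, we have $y_1\le y/3$ by Lemma 2(iii), and the last terms sum to at most $y/3$. Induction gives $y_k\le y$ for all $k$. Thus all $h_k$ stay small, and every step is strictly feasible. □

We now turn to failure. Consider the LO problem

$$\min\{x_1+x_2+\omega x_3:\ (K+1)x_1-Kx_2-x_3=0,\ x\ge0\}, \tag{5}$$

with $x^0=e$, $s^0=cc=(1,1,\omega)^T$, and $w^0=cc$ or $w^0=0$.

**Lemma 7.** *Let $\theta$ be chaotic. There is $K>0$ such that, for every sufficiently small $\omega>0$, problem (5) has the following property. For every $\eta>0$ and all sufficiently small $t$, some run that starts in $\mathcal F^0$ with $\delta(x,s;w(t))<\eta$ leaves $\mathcal F^0$.*

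**Proof.** On the path, $x(t)$ is a multiple of $e$ and $s(t)=cc$. Also $g(t)$ is a multiple of $e$ tending to $\sqrt\lambda\,e$. With $A=(K+1,-K,-1)$ and $n_\omega=(\omega(K+1),-\omega K,-1)^T$, the solution of (2) is

$$\sigma=e+\nu n_\omega,\qquad \xi=2r-r^2\sigma,\qquad \nu=\frac{A(2r-r^2)}{r_3^2+\omega(K+1)^2r_1^2+\omega K^2r_2^2}. \tag{6}$$

Let $F_\omega(r)=\sqrt{\lambda\xi/\sigma}$. These formulas extend smoothly to $\omega=0$, where $r_1$ and $r_2$ evolve independently under $f$.

*Step 1: choice of $K$.* Let $q$ lie on the repelling cycle of Definition 2. Choose a multiple $p$ of its period with $\mu=(f^p)'(q)>1$. Choose an open interval $Y$, with $\inf Y>q$, whose preimages under the local inverse of $f^p$ converge to $q$. Fix $K$ so that

$$(K+1)q^2<K\rho^2\qquad(\rho\in Y). \tag{7}$$

*Step 2: an unstable curve.* We use Poincaré's classical construction. The map $G_\omega=F_\omega^p$ fixes $qe$. By Lemma 4, and by continuity at $\omega=0$,

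$$DG_\omega(qe)=\mu P_\omega+(-1/\lambda)^p\mu\,(\mathrm{Id}-P_\omega),$$

where $P_\omega$ projects onto $\ker A$ along $n_\omega$.

The norms $\|P_\omega h\|+\|h-P_\omega h\|$ are uniformly equivalent for $0\le\omega\le1$. In these norms, $\|DG_\omega(qe+h)\|\le\mu(1+C\|h\|)$. By induction, $G_\omega^j$ is $2\mu^j$-Lipschitz on a ball of radius $c_1\mu^{-j}$ about $qe$, with $c_1>0$ independent of $j$ and $\omega$.

For $\hat v=(0,1,-K)^T\in\ker A$, we have

$$G_\omega(qe+\mu^{-j-1}\zeta\hat v)=qe+\mu^{-j}\zeta\hat v+O(\mu^{-2j}\zeta^2).$$

Thus consecutive terms in

$$\Phi_\omega(\zeta)=\lim_{j\to\infty}G_\omega^j(qe+\mu^{-j}\zeta\hat v)$$

differ by $O(\mu^{-j}\zeta^2)$. For small $|\zeta|$, the limit exists, is continuous in $(\omega,\zeta)$, and equals $qe+\zeta\hat v+O(\zeta^2)$.

*Step 3: a set of failing points.* The first coordinate of $\Phi_0(\zeta)$ is $q$. Its second coordinate, which we call $\rho'$, covers a neighborhood of $q$ as $\zeta$ varies. Put

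$$E_j=(K+1)f^j(q)^2-Kf^j(\rho')^2.$$

Every iterate of $f$ is finite-to-one. We can therefore fix $\zeta$ and a positive multiple $j_1$ of $p$ such that $f^{j_1}(\rho')\in Y$ and $E_j\ne0$ for $1\le j\le j_1$. By (7), $E_{j_1}<0$.

We claim that $\Phi_0(\zeta)$ has an open neighborhood $W$ from which every orbit fails within $j_1$ steps, provided $\omega$ and $t$ are small. Otherwise there are orbits with $j_1$ strictly feasible steps whose initial points tend to $\Phi_0(\zeta)$, while $\omega,t\to0$.

Suppose that, before step $j$, their first two coordinates tend to $(f^{j-1}(q),f^{j-1}(\rho'))$ and $r_3$ is bounded away from zero. This holds for $j=1$. By (6), $\nu$ is bounded. Hence $\sigma_1,\sigma_2\to1$, the coordinate $\sigma_3$ is bounded, and

$$\xi_3=(K+1)\xi_1-K\xi_2\longrightarrow E_j/\lambda.$$

Feasibility and $E_j\ne0$ force $E_j>0$. Then $r_3^+$ is bounded away from zero, and the induction continues. At $j=j_1$ we reach a contradiction.

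*Step 4: starting near the center.* Fix a small $\omega>0$, so that Step 3 applies and $\Phi_\omega(\zeta)\in W$. By Step 2, points arbitrarily near $qe$ reach $W$ under $F_\omega$.

Take $\rho$ near $1$ with $f^k(\rho)=q$ and with an orbit avoiding $1$. Both products in (4) are nonzero, so $F_\omega^k$ is a local diffeomorphism at $\rho e$. Hence points $r$ arbitrarily near $\rho e$ reach $W$.

The first step from such an $r$ gives a pair $(\xi,\sigma)$ as close to $(e,e)$ as we wish. Start the run at $(\xi x(t),\sigma s(t))$. Its proximity is independent of $t$ and can be made less than $\eta$. Since $g(t)\to\sqrt\lambda\,e$ and $W$ is open, for all small $t$ this run reaches $W$ and then fails. □

## 5. The Set of Safe Parameters

A unimodal map is *infinitely renormalizable* if there are arbitrarily large $m$ and closed intervals $U$ around the critical point with $f^m(U)\subset U$, such that $f(U),\ldots,f^{m-1}(U)$ avoid the interior of $U$. The maximal such intervals are called *restrictive*. They have a periodic endpoint and, for the maps considered here, shrink to the critical point [17]. The Schwarzian derivative is $Sf=f'''/f'-\frac32(f''/f')^2$.

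We use the following published results. In (F2)–(F6), the maps are smooth and unimodal, with a nondegenerate critical point.

- **(F1)** If a continuous self-map of a compact interval has no cycle of period two, then every orbit converges (Coppel [18]).
- **(F2)** If no iterate of a nondegenerate interval contains the critical point, then every point of that interval converges to a cycle. All cycles of sufficiently large period are repelling [17, Chapters II and IV].
- **(F3)** If $Sf<0$, then every attracting or neutral cycle attracts the critical point or an endpoint (Singer's theorem, see [17]).
- **(F4)** If the critical point is not periodic, then the critical value has a neighborhood such that $Sf^k(\rho)<0$ whenever $k\ge1$, $(f^k)'(\rho)\ne0$ and $f^k(\rho)$ lies in that neighborhood (Kozlovski [19]).
- **(F5)** Consider a real-analytic family of even maps of $[-1,1]$, parametrized by an interval, with $-1$ a repelling fixed point. Suppose that each map is smoothly conjugate to one with negative Schwarzian derivative, and that the maps are not all topologically conjugate. Then the parameters with an attracting cycle are dense, and the infinitely renormalizable parameters form a null set (Avila, Lyubich and de Melo [20]; see also [21]).
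- **(F6)** Consider a smooth one-parameter family with a repelling boundary fixed point. Suppose that, at $\lambda_*$, all cycles are repelling and the critical orbit lands on a cycle. If the parameter unfolds this relation transversally, then $\lambda_*$ is a Lebesgue density point of the parameters for which the derivative along the orbit of the critical value grows exponentially (Jakobson's theorem, in the form of [22] and [17, Section V.6]).

When a boundary fixed point is required for $f$ itself, we modify $f$ smoothly outside a neighborhood of $\Omega$, adding only a repelling fixed point.

**Lemma 8.** *Almost every $\theta\in(0,3/4)$ is regular or chaotic.*

**Proof.** *Step 1: countably many exceptions.* Consider the equations $z_{j+1}^2=\lambda z_j(2-z_j)$ over $\mathbb C$.

A neutral cycle of period $p$ gives a cyclic solution with $\prod(1-z_j)=\pm\prod(2-z_j)$. For $|\lambda|<1$, every cyclic solution has $\max|z_j|\le2|\lambda|/(1-|\lambda|)$. The product equation is therefore impossible for small $|\lambda|$.

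A finite critical orbit gives a solution with $z_0=1$ and $z_{k+p}=z_k$. For fixed $k$ and $p$, this is impossible for small $\lambda\ne0$, because $|z_j|\asymp|\lambda|^{1-2^{-j}}$.

In each case the admissible $\lambda$ form a constructible subset of $\mathbb C$ that misses a punctured disk, and so form a finite set. After discarding countably many parameters, we may assume that no cycle is neutral and that the critical orbit is infinite.

*Step 2: the remaining exceptions are infinitely renormalizable.* Suppose that $\theta$ is neither regular nor chaotic. Then $(\rho_k)$ does not converge to any cycle, and no orbit landing on a cycle visits $1$.

List the repelling cycles. Let $U_j$ be the largest relatively open interval of $\Omega$ around $1$ containing no point that lands on one of the first $j$ cycles. It exists because $\theta$ is not chaotic. By (F2), applied to $f(U_j)$, there is a least $m_j\ge1$ with $f^{m_j}(U_j)\cap U_j\ne\emptyset$. Maximality gives $f^{m_j}(\overline{U_j})\subset\overline{U_j}$.

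The sequence $m_j$ is nondecreasing. Suppose it is eventually equal to $m$. Then $U=\bigcap_j\overline{U_j}$ is invariant under $f^m$, and every periodic point in its interior is attracting. Between two attracting periodic points there is a nonattracting one, so $U$ contains at most three periodic points. Applying (F1) to a suitable iterate shows that $(\rho_k)$ converges to a cycle, a contradiction. Thus $m_j\to\infty$.

*Step 3: these parameters form a null set.* Let $\mathcal I$ be the set of infinitely renormalizable parameters, and let $\lambda_0\in\mathcal I$. Choose a small restrictive interval $U$ of period $m$. Its periodic endpoint is repelling by (F2).

On $U$, write $f^m=\chi\circ f$, where $\chi$ is a diffeomorphic branch of $f^{m-1}$ onto $U$. The conjugate map $f\circ\chi$ has negative Schwarzian derivative by (F4). The point $f^m(1)$ is interior to $U$, since the critical orbit is infinite. These properties persist near $\lambda_0$.

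After affine rescaling, (F5) gives two possibilities. Either $\mathcal I$ is null near $\lambda_0$, or all nearby return maps are conjugate. In the second case, the itinerary of the critical value relative to $1$ is locally constant.

To exclude this case, take the maximal open parameter interval around $\lambda_0$ with that itinerary. It lies in $\mathcal I$, because the itinerary determines infinite renormalizability. Its left endpoint $\lambda'$ exceeds $1$, since $f$ is a contraction of $\Omega$ for $\lambda$ near $1$.

The critical point is not periodic at $\lambda'$, since nearby parameters would then be regular. By continuity, $\lambda'$ has the same itinerary, so $\lambda'\in\mathcal I$. But neither possibility can hold at $\lambda'$. Hence $\mathcal I$ is null near each of its points, and so it is null. □

Define $\lambda_1,\lambda_2\in(3,4)$ by

$$\lambda_1^3-3\lambda_1^2-\lambda_1-5=0,\qquad \lambda_2^{3/2}(2-\sqrt{\lambda_2})(1+\lambda_2)^2=4.$$

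The corresponding values of $\theta$ are $\theta_1=0.7259\ldots$ and $\theta_2=0.7445\ldots$ The fixed point of $f$ is $\rho^*=2\lambda/(1+\lambda)$, with multiplier $(1-\lambda)/2$.

**Lemma 9.** *For $3<\lambda\le\lambda_2$, the map $f^2$ is a unimodal self-map of $T=[2-\rho^*,\rho^*]$ with negative Schwarzian derivative. Every cycle of $f$ in $\Omega$ meets $T$. The function $\rho_2-(2-\rho^*)$ has a simple zero at $\lambda_2$.*

**Proof.** We have $f(T)=[\rho^*,\rho_1]$ and $f^2(T)=[\rho_2,\rho^*]$. With $z=\sqrt\lambda$, the inequality $\rho_2\ge2-\rho^*$ reads $z^3(2-z)(1+z^2)^2\ge4$. The logarithmic derivative of the left side is

$$\frac3z-\frac1{2-z}+\frac{4z}{1+z^2}.$$

It is negative at $\sqrt3$ and decreases on $[\sqrt3,2)$. This proves the invariance of $T$ and the simplicity of the zero. Also $f(\Omega)\subset T\cup f(T)$, which proves the statement about cycles.

Write $f^2=\sqrt{\lambda\,\varphi\circ\psi}$, where $\psi(\rho)=\lambda\rho(2-\rho)$ and $\varphi(y)=2\sqrt y-y$. For $\rho\in T$, put $u=f(\rho)\in(1,2)$. Then

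$$S\varphi(u^2)=\frac{3(1-2u)}{8u^4(1-u)^2}<0.$$

The chain rule for $S$ and the identity $\lambda(1-\rho)^2=\lambda-u^2$ give, for $\rho\ne1$,

$$Sf^2(\rho)\le\frac{3}{2(1-\rho)^2}\left[\left(\frac{(\lambda-u^2)(u-1)}{u^2(2-u)}\right)^2-1\right].$$

The inner fraction is nonnegative and less than $(2+u)(u-1)/u^2<1$. □

We can now describe the safe parameters.

**Theorem 1.** *With safety as in Definition 1, the following statements hold.*

(a) *Every regular $\theta$ is safe, with a radius $\eta$ depending only on $\theta$. No chaotic $\theta$ and no $\theta\ge3/4$ is safe.*

(b) *For almost every $\theta\in(0,3/4)$, safety is equivalent to regularity.*

(c) *Every $\theta\in(0,\theta_1)$ is safe, and all these values except $2/3$ are regular.*

(d) *The regular values form an open set that is dense in $(0,\theta_2)$ and has supremum $3/4$.*

(e) *The unsafe values in $(\theta_1,\theta_2)$ have positive Lebesgue measure.*

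**Proof.** (a) By Lemma 3, every sufficiently small $t$ is flat. Thus Lemma 5 covers regular values, and Lemma 7 covers chaotic ones. For $\lambda\ge4$, start problem (5) at $((1+a)x(t),s(t))$ with $a>0$ arbitrarily small. For small $t$, the first step has $r=\rho e$ with $\rho>2$. By (6), $\xi=\rho(2-\rho)e<0$.

(b) Combine (a) with Lemma 8.

(c) Adding and subtracting the two equations of a cycle of period two shows that such a cycle exists exactly when $\lambda>3$. Its points and multiplier are

$$\frac{\lambda}{\lambda-1}\left(1\pm\sqrt{\frac{\lambda-3}{\lambda+1}}\right),\qquad \lambda^2-\frac{(\lambda+1)^2(\lambda-1)}4. \tag{8}$$

For $\lambda\le3$, (F1) therefore gives $\rho_k\to\rho^*$, and this fixed point is attracting when $\lambda<3$.

For $\lambda=3$, we have $\rho_2>1$, so $f$ is injective on the invariant interval $[\rho_2,\rho_1]$. Since $\rho_1\ne\rho^*$, the critical orbit does not land on $\rho^*$, and Lemma 6 applies.

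For $\lambda>3$, the multiplier in (8) decreases from $1$ and equals $-1$ at $\lambda_1$. For $3<\lambda<\lambda_1$, regularity follows from Lemma 9 and (F3).

(d) Attraction to an attracting cycle persists under small changes of $\lambda$. The maps $f^2|_T$ with $3<\lambda<\lambda_2$ are not all conjugate, because their interior fixed point changes from attracting to repelling. Thus (F5) and (F3) give density in that range, and (c) covers the rest.

For any $\lambda'\in(1,4)$, some $k\ge2$ has $\rho_k\ge1$, because $f(\rho)>\rho$ on $(0,1]$. At $\lambda=4$, the same $\rho_k$ equals $0$. Hence $\rho_k=1$ at some $\lambda\in[\lambda',4)$. There the critical point lies on a cycle with multiplier zero.

(e) At $\lambda_2$, we have $\rho_3=\rho^*$. By Lemma 9, this relation is unfolded transversally. By (F3), all cycles are repelling. Thus (F6) gives a set of nonregular parameters of positive measure immediately below $\lambda_2$. Almost all of them are unsafe by (b). □

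## 6. Iteration Bound

The value $\bar t$ depends on the problem. However, the number of iterations spent on nonflat parts of the path has a uniform bound.

**Lemma 10.** *Fix a regular $\theta$ and the vectors $cc,w^0\in\mathbb R^n$. There is $C_0$ such that, for every CQP and every $(x^0,s^0)\in\mathcal F^0$ with $x^0s^0=cc$, at most $C_0$ of the numbers $\lambda^{-k}$, $k\ge0$, are nonflat or exceed $1/2$.*

**Proof.** Nonflatness is a semialgebraic condition on $(A,Q,x^0,t)$. By uniform finiteness of semialgebraic fibers [15], the nonflat values of $t$ form a bounded number of intervals and points. It remains to bound the ratio of the endpoints of each interval.

Suppose that a sequence of problems has nonflat intervals $[t_i/R_i,t_iR_i]\subset(0,1]$ with $R_i\to\infty$. Then $t_i\to0$. Passing to a subsequence, we may assume that $\mathcal L_i(t_i)$ converges to a subspace $\mathcal L_\infty$.

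The form $\langle u,v'\rangle_*$ is symmetric positive semidefinite on $\mathcal L_\infty$. Under $(x,s)=(\xi,\bar w\sigma)$, the set $(e,e)+\mathcal L_\infty$ therefore describes a CQP with initial products $\bar w$. Give it the targets $\tau\bar w$. By Lemma 3, some $\tau\in(0,1)$ is flat for this problem.

Relative to the center at $t_i$, the center of problem $i$ at $\tau't_i$ solves

$$(\xi,\sigma)\in(e,e)+\mathcal L_i(t_i),\qquad \xi\sigma=w(\tau't_i)/w(t_i).$$

For fixed $\tau'$, the right side tends to $\tau'e$. By (3) and the implicit function theorem, these relative centers converge to the corresponding center of the limit problem.

Flatness is an open condition involving finitely many centers. Hence $\tau t_i$ is flat for large $i$, a contradiction. □

**Theorem 2.** *Let $\theta$ be regular, let $\eta$ be as in Lemma 5, and let $0<\varepsilon<e^T\bar w$. Put*

$$k_\varepsilon=\left\lceil\frac{\log(e^T\bar w/\varepsilon)}{|\log(1-\theta)|}\right\rceil,\qquad \Gamma=\sqrt{\frac{e^T\bar w}{\min cc}}.$$

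*The safeguarded algorithm finds $(x,s)\in\mathcal F^0$ with $x^Ts\le\varepsilon$ after computing at most*

$$k_\varepsilon+c_\theta\,\Gamma\min\{k_\varepsilon,\,2C_0+1\}$$

*full Newton steps. Here $c_\theta$ depends only on $\theta$, and $C_0$ depends only on $\theta$, $n$, $cc$ and $w^0$.*

**Proof.** After each pass through the loop, we claim that $\kappa w(t)\le xs\le w(t)$. This holds initially. It holds after an accepted step by the test and Lemma 2(i).

Consider a recovery with division points $v_0,\ldots,v_M$. The choice of $M$ gives $\|v_{j+1}-v_j\|\le\frac15\min v_{j+1}$. Therefore

$$\delta(x,s;v_j^2)\le\tfrac14\quad\Longrightarrow\quad\delta(x,s;v_{j+1}^2)\le\tfrac14\cdot\tfrac65+\tfrac15=\tfrac12.$$

By Lemma 2(ii), each step is strictly feasible and restores the bound $1/4$. The number of final centering steps is bounded in terms of $\eta$. At the end, $\frac9{16}w(t)\le xs\le w(t)$, which proves the claim because $\kappa\le1/2$.

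The claim also gives $M\le1+5\Gamma/\sqrt{\min\{\kappa,1/\lambda\}}$. Thus a recovery costs at most $c_\theta\Gamma$ steps. Since $x^Ts\le te^T\bar w$, there are at most $k_\varepsilon$ passes.

Suppose that consecutive recoveries occur at passes $k<k'$. By Lemma 5, one of $\lambda^{-k},\ldots,\lambda^{-k'}$ is nonflat or exceeds $1/2$. Each such number belongs to at most two of these ranges. Lemma 10 now bounds the number of recoveries by $2C_0+1$. □

For $w^0\ge cc$, we have $\Gamma\le\sqrt2\,\|w^0\|/\min cc$. So the cost per digit never exceeds the order of the bound in [6], for fixed regular $\theta$. Apart from a bounded number of recoveries, each reduction of $t$ by the factor $1-\theta$ costs exactly one step.

## 7. Examples

The values below come from the formulas above; no computer experiment is used.

**Example 1.** The value $\theta=0.2$ used in [6] is regular. The fixed point is $\rho^*=10/9$, with multiplier $-1/8$. Theorems 1(a) and 2 apply in every dimension and for all weights.

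**Example 2.** The value $\theta_2$ is unsafe. At $\lambda_2$, both branches of $f^2$ cover $T$. By Lemma 9, this map is conjugate to the full quadratic map [17], so the preimages of its repelling interior fixed point are dense in $T$. Their orbits avoid $1$, because $1$ lands on $\rho^*$. Hence $\theta_2$ is chaotic.

**Example 3.** The equation $\lambda^{3/2}(2-\sqrt\lambda)=(1-\sqrt\theta)^2$ has a root $\theta_3=0.7494\ldots$ At this value, $\rho_2=1-\sqrt{\theta_3}$ and $\rho_3=1$. Thus $\theta_3$ and all nearby values are safe, although $\theta_3>\theta_2$.

**Example 4.** Unequal weights are not needed for failure. In (5), take $\omega=1/M$ for a large integer $M$ and multiply the objective by $M$. Replace each of $x_1,x_2$ by $M$ copies constrained to be equal, with unit costs. If the copies start with equal slacks, they keep equal slacks. Multiplying their equation (1) by $\sqrt M$ recovers the equation of the weighted problem. Hence every chaotic value also fails for Darvay's method [2] on the ordinary central path.

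## 8. Concluding Remarks

We have determined, up to a null set, which fixed barrier updates eventually keep the square-root full-Newton step method feasible on every strictly feasible CQP. They do not form an interval. They are the periodic windows of one scalar map, and this map controls degenerate problems as well.

The undecided parameters lie in the union of a countable set and the infinitely renormalizable parameters. Density of the safe values was proved only below $\theta_2$. The constants $\bar t$ and $C_0$ are not explicit, and Theorem 1 does not assert that an unsafeguarded run from $t=1$ stays feasible. It would be interesting to estimate $C_0$ and to find the safe sets of other AET functions.
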